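# PIXELWISE OVERSHOOT OF TRUNCATED HALF-QUADRATIC AND NEWTON ALGORITHMS, WITH APPLICATION TO IMAGE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic and Newton schemes with a majorant stepsize decrease the criterion however early their inner conjugate gradient solver is stopped. We ask how large the error can meanwhile become at one pixel of an $N$-pixel image. Assume that the operators are local and uniformly bounded, with preconditioned condition number at most $\kappa$. We prove that a fixed number $k$ of outer iterations multiplies the maximum-norm error by at most $N^{(1-\Lambda^{-k})/2+o(1)}$, where $\Lambda=\Lambda(\kappa)$ is explicit. For every $\kappa>2$, Geman–Yang Huber denoising with suitable truncation levels attains this exponent. For strongly convex criteria and a fixed inner tolerance $\eta$, the worst overshoot over a whole run is $N^{1/2-\Theta(1/\log(1/\eta))}$. If the run starts from a bounded error and stops when the root mean square gradient falls below $\varepsilon$, the worst pixel error in the returned image is $\exp\Theta(\log(1/\eta)\log(1/\varepsilon))$. The last two lower bounds hold for $\kappa>3$, small $\eta$, $\varepsilon\le\eta$ and large $N$, on a striped image with one defective pixel. On the same problems, the untruncated scheme converges pixelwise at a rate independent of $N$.

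**Key words.** Half-quadratic algorithms, truncated-Newton methods, conjugate gradient, maximum norm, stopping rules, image restoration.

**AMS subject classifications.** 65F10, 65K10, 68U10, 90C06

## 1. Introduction

Edge-preserving restoration estimates an image $x\in\mathbb R^N$ from data $y$ by minimizing a penalized least squares (PLS) criterion

$$\mathcal J(x)=\|Hx-y\|^2+\lambda\sum_c\phi([Vx]_c).\tag{1.1}$$

Labat and Idier [10] studied the algorithms

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\theta\,\frac{d_k^{\rm t}\nabla\mathcal J(x_k)}{d_k^{\rm t}B_kd_k},\qquad\theta\in(0,2).\tag{1.2}$$

The direction $d_k$ results from $I_k\ge1$ iterations of the preconditioned conjugate gradient (PCG) method on $A_ku=-\nabla\mathcal J(x_k)$, with preconditioner $M_k$ and zero initial guess. Both $A_k$ and $B_k$ have the form $2H^{\rm t}H+\lambda V^{\rm t}\Delta V$, with $\Delta$ diagonal. The entries of $\Delta$ are $1/a$ in the Geman–Yang (GY) construction [5], and $\phi'(t)/t$ at $t=[Vx_k]_c$ in the Geman–Reynolds (GR) construction [4]. Half-quadratic (HQ) schemes take $A_k=B_k$, and then $\alpha_k=\theta$. The Newton variant takes $A_k=\nabla^2\mathcal J(x_k)$ and an HQ matrix for $B_k$.

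It is proved in [10] that $\mathcal J(x_k)$ decreases and $\nabla\mathcal J(x_k)\to0$, for any levels $I_k$. In the experiments reported there, the inner and outer loops stop at the first indices such that

$$\|r_i\|<\eta\|r_0\|,\tag{1.3}$$

$$\|\nabla\mathcal J(x_k)\|/\sqrt N<\varepsilon,\tag{1.4}$$

respectively, where $r_i$ is the PCG residual. These statements and tests all aggregate over the image. *How wrong can truncation make a single pixel?*

Later work covers nonconvex inexact HQ schemes [15] and rates for majorize-minimize subspace methods [2], again in Euclidean or energy norms. For the growth of the maximum-norm error, such estimates give the factor $\sqrt N$. Papež, Liesen and Strakoš [14] showed on finite element examples that the algebraic error of CG can be large locally when it is small globally. Related work treats the first-order sensitivity of CG iterates [7], the effect of large outlying eigenvalues [6], and the polynomial growth of Lanczos polynomials for regular spectral measures [1]. We know of no earlier determination of the maximum-norm overshoot, for (1.2) or for CG itself.

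The answer involves a function of the condition number $\kappa>1$ of $M_k^{-1}A_k$. For $1<\beta<\kappa$, define $\sigma,\tau>0$ and then $\Lambda$ by

$$\cosh\sigma=\frac{\beta+1}{\beta-1},\qquad\cosh\tau=\frac{2\kappa-\beta-1}{\beta-1},\qquad\Lambda(\kappa)=\sup_{1<\beta<\kappa}\frac\tau\sigma .\tag{1.5}$$

One has $\Lambda=1$ exactly when $\kappa\le2$, and for instance $\Lambda(9)=2$. Put

$$\gamma_k=\tfrac12\,(1-\Lambda^{-k}).\tag{1.6}$$

For local, uniformly bounded operators we obtain three results.

1. For fixed $k$ and arbitrary truncation, the error grows by at most $N^{\gamma_k+o(1)}$ in maximum norm. The exponent is attained for every $\kappa>2$ (Theorems 3.6 and 4.2). For $\kappa=9$ the successive exponents are $1/4,\ 3/8,\ 7/16,\dots$
2. Under (1.3) and strong convexity, the worst overshoot over the whole run is $N^{1/2-\Theta(1/\log(1/\eta))}$.
3. Under both stopping rules, strong convexity and a bounded initial error, the worst pixel error at termination is $\exp\Theta(\log(1/\eta)\log(1/\varepsilon))$.

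The last two results are Theorems 3.7 and 4.3. Their lower bounds require $\kappa>3$, small $\eta$, $\varepsilon\le\eta$ and large $N$. In that regime, tightening either tolerance far enough makes the worst returned pixel worse.

The mechanism is that CG fits its polynomial to the frequencies that carry most of the gradient. A defect of bounded size carries a fraction $O(1/N)$ of the energy, so it does not influence the polynomial, which may be very large at the frequencies of the defect.

Section 2 bounds the PCG polynomials. Section 3 derives the upper bounds, and Section 4 gives the denoising examples. Arithmetic is exact throughout. Unmarked norms are Euclidean, and $\|Q\|_E=\max_E|Q|$ for a polynomial $Q$.

## 2. Residual polynomials of linear preconditioned conjugate gradient

Let $A$ and $M$ be symmetric positive definite (SPD), with the spectrum of $M^{-1}A$ in $[1,\kappa]$. Apply PCG to $Au=b\ne0$ from $u_0=0$. We use the following standard facts [11]. As long as $r_{i-1}\ne0$,

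$$u_i=q_i(M^{-1}A)M^{-1}b,\qquad r_i=P_i(AM^{-1})b,\qquad P_i(t)=1-tq_i(t)=\prod_{j=1}^i\Big(1-\frac t{t_j}\Big),$$

where the $t_j\in[1,\kappa]$ are the Ritz values. The iterate $u_i$ minimizes $\|A^{-1}b-u\|_A$ over the Krylov space. Hence

$$b^{\rm t}u_i=\|u_i\|_A^2,\qquad\|u_1\|_A\le\|u_i\|_A\le\|A^{-1}b\|_A,\tag{2.1}$$

$$\rho_i:=\frac{\|r_i\|_{M^{-1}}}{\|b\|_{M^{-1}}}\le2\sqrt\kappa\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^i.\tag{2.2}$$

For $\beta\in(1,\kappa)$, write $E=[1,\beta]$ and $h=\coth(\sigma/2)\coth(\tau/2)>1$. In this section, constants depend only on $\kappa$ and $\beta$.

**Lemma 2.1.** *If $\kappa\le2$, then $\Lambda=1$. If $\kappa>2$, then $\Lambda>1$, and the supremum in (1.5) is attained at a point $\beta_*$ where $h=\tau/\sigma=\Lambda$.*

*Proof.* By (1.5), $\cosh(\tau/2)=\sqrt{\kappa-1}\,\sinh(\sigma/2)$. As $\beta\downarrow1$, we have $\sigma\to\infty$ and $\tau-\sigma\to\log(\kappa-1)$, so $\tau/\sigma\to1$. If $\kappa\le2$, then $\tau<\sigma$ for all $\beta$, whence $\Lambda=1$.

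If $\kappa>2$, the ratio exceeds $1$ near $\beta=1$ and tends to $0$ as $\beta\uparrow\kappa$. It therefore has an interior maximum, where $d\tau/d\sigma=\tau/\sigma$. Logarithmic differentiation of the first identity gives $d\tau/d\sigma=h$. □

The next measure is a difference of two balayages. Balayage is a classical tool [16], and the use of potentials for Krylov methods is surveyed in [9].

**Lemma 2.2.** *There is a nonnegative measure $\nu$ on $E$, of mass $h-1$, with $\nu(S)\le C|S|^{1/2}$ for all Borel sets $S$, such that $F(t)=-\int\log|1-x/t|\,d\nu(x)$ satisfies*

$$\log|1-\kappa/t|\le F(t)+\tau-h\sigma,\qquad t\in[1,\kappa],\tag{2.3}$$

*with equality for $t\in E$.*

*Proof.* Let $X(w)=\frac{\beta+1}2+\frac{\beta-1}4(w+w^{-1})$. Then $X(-e^{-\sigma})=0$ and $X(e^{-\tau})=\kappa$. For real $z$ with $0<|z|<1$, let

$$K_z(\psi)=\frac{1-z^2}{1-2z\cos\psi+z^2}=1+2\sum_{j\ge1}z^j\cos j\psi .$$

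Define $\nu$ as the image of $(hK_{-e^{-\sigma}}-K_{e^{-\tau}})\,d\psi/\pi$ on $[0,\pi]$ under $\psi\mapsto X(e^{{\rm i}\psi})$. This density is bounded and increasing. At $\psi=0$ it is proportional to $h\tanh(\sigma/2)-\coth(\tau/2)=0$. The assertions on $\nu$ follow.

Write $t=X(w)$ with $|w|\le1$. We have $|X(w)-X(z)|=\frac{\beta-1}4|w-z||1-wz|/|wz|$. Expanding the logarithm in a Fourier series gives

$$\frac1\pi\int_0^\pi\log|t-X(e^{{\rm i}\psi})|\,K_z(\psi)\,d\psi=\log\frac{\beta-1}{4|w|}+2\log|1-wz|=\log|t-X(z)|+\log|z|+G_z,$$

where $G_z=\log(|1-wz|/|w-z|)$. Consequently, for $1\le t<\kappa$,

$$\log|1-\kappa/t|-F(t)=\tau-h\sigma+hG_{-e^{-\sigma}}-G_{e^{-\tau}}.$$

On $E$ we have $|w|=1$, and both $G$ terms vanish. For $\beta<t<\kappa$, write $w=e^{-s}$ with $0<s<\tau$, and put $Y=\tanh(s/2)\tanh(\sigma/2)$. Then

$$G_{-e^{-\sigma}}=2\operatorname{artanh}Y,\qquad G_{e^{-\tau}}=2\operatorname{artanh}(hY)\ge2h\operatorname{artanh}Y,$$

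by convexity. The case $t=\kappa$ is trivial. □

**Lemma 2.3.** *If $r_{i-1}\ne0$, then $\|P_i\|_{[1,\kappa]}\le C\rho_{i-1}^{\,1-\Lambda}$, where $C$ depends only on $\kappa$.*

*Proof.* If $\kappa\le2$, every factor of $P_i$ has modulus at most $1$ on $[1,\kappa]$. Let $\kappa>2$ and take $\beta=\beta_*$, so that $\tau=h\sigma$.

The definition of $F$ shows that $F>0$ on $[\beta_*,\kappa]$. On $E$, equality in (2.3) gives $F(t)=\log(\kappa/t-1)\ge F(\beta_*)>0$. In particular,

$$\beta_*<\kappa/2.\tag{2.4}$$

For $x,t\in[1,\kappa]$ we thus have $|1-x/t|\le\max(1,|1-\kappa/t|)\le e^{F(t)}$. Multiplying over the Ritz values yields

$$\log\|P_i\|_{[1,\kappa]}\le-\int\log|P_i|\,d\nu.\tag{2.5}$$

Let $T$ be the $i\times i$ Lanczos matrix, $T'$ its leading block of order $i-1$, and $\Pi$ the product of its superdiagonal entries. Then $P_i(x)=\det(T-xI)/\det T$ and $\rho_{i-1}=\Pi/\det T'$. The corner entry

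$$f(x)=[(T-xI)^{-1}]_{1i}=\pm\Pi/\det(T-xI)$$

therefore satisfies

$$|P_i(x)f(x)|=\rho_{i-1}\,[T^{-1}]_{ii}\ge\rho_{i-1}/\kappa.\tag{2.6}$$

By the spectral theorem and the Cauchy–Schwarz inequality, $f(x)=\sum_jc_j/(t_j-x)$ with $\sum_j|c_j|\le1$.

Boole's identity [12] states that, for nonnegative $c_j$, the set where $|\sum_jc_j/(t_j-x)|>s$ has length $2\sum_jc_j/s$. Treating positive and negative coefficients separately, we get $|\{|f|>s\}|\le4/s$. Hence

$$\int\log|f|\,d\nu\le\int_1^\infty\nu\{|f|>s\}\,\frac{ds}s\le C.$$

Since $\nu$ has mass $\Lambda-1$, the result follows from (2.5) and (2.6). □

The last lemma shows how CG amplifies a small part $s$ of the right-hand side when the main part $g$ fills $E$.

**Lemma 2.4.** *Let $M=I$, $i\ge1$, $\zeta\in(0,1]$ and $b=g+s$ with $g\ne0$. Assume that*

(i) *$g$ is a combination of eigenvectors of $A$ with eigenvalues at most $\beta-\zeta$;*

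(ii) *$\|Q(A)g\|\ge\zeta\|Q\|_E\|g\|$ whenever $\deg Q\le i$;*

(iii) *$\|s\|\le\zeta^2e^{-\tau i}\|g\|/(2\kappa)$.*

*Then*

$$\|P_i\|_E\le C\zeta^{-1}e^{-\sigma i},\qquad\zeta e^{-\sigma i}\|g\|\le\|P_i(A)g\|\le2\|r_i\|,\tag{2.7}$$

$$c\,\zeta^{h-1}e^{(\tau-\sigma)i}\le|P_i(\kappa)|\le\|P_i\|_{[1,\kappa]}\le C\zeta^{-1}e^{(\tau-\sigma)i}.\tag{2.8}$$

*Proof.* For $\deg Q\le i$, Chebyshev's inequality gives $\|Q\|_{[1,\kappa]}\le e^{\tau i}\|Q\|_E$ and $|Q(0)|\le e^{\sigma i}\|Q\|_E$. By (ii) and (iii),

$$\|Q(A)s\|\le\frac\zeta{2\kappa}\|Q(A)g\|,\qquad\text{so}\qquad\tfrac12\|Q(A)g\|\le\|Q(A)b\|\le2\|Q(A)g\|.$$

Thus CG does not terminate by step $i$, and the second part of (2.7) holds.

By (i), the component of $Q(A)b$ on eigenvalues above $\beta-\zeta$ has relative norm at most $\zeta/\kappa$. The Rayleigh quotient of $Q(A)b$ is then at most $\beta-\zeta+\zeta^2/\kappa\le\beta$. Hence all Ritz values lie in $E$.

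Let $Q$ be the Chebyshev polynomial of $E$ of degree $i$, normalized by $Q(0)=1$. Optimality of CG gives $\|r_i\|\le\sqrt\kappa\|Q(A)b\|\le4\sqrt\kappa\,e^{-\sigma i}\|g\|$. With (ii), this proves the first part of (2.7) and the upper bound in (2.8).

Finally, summing the equality case of (2.3) over the Ritz values gives

$$\log|P_i(\kappa)|=i(\tau-h\sigma)-\int\log|P_i|\,d\nu\ge i(\tau-h\sigma)-(h-1)\log\|P_i\|_E.$$

The lower bound in (2.8) follows from (2.7). □

## 3. Pixelwise upper bounds

### 3.1. Results for a general criterion

Let the $N\ge2$ pixels form a metric space in which each ball of radius $R$ has at most $C(1+R)^D$ points. Fix $\omega>0$ and set

$$\|Q\|_{\rm loc}=\max_p\sum_{p'}|Q_{pp'}|\,e^{\omega\operatorname{dist}(p,p')}.$$

This norm is submultiplicative. A family of matrices is *local* if it is bounded in this norm. In this section, $c,C>0$ depend only on $\theta$ and on the constants in the assumptions, never on $N$, $k$, $\eta$ or $\varepsilon$.

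**Assumption 3.1.** *The matrices $A_k,B_k,M_k$ are SPD, with spectra in a fixed compact subset of $(0,\infty)$. The families $A_k$ and $M_k^{-1}$ are local, and $M_k^{-1}A_k$ has condition number at most $\kappa$.*

Rescaling $M_k$ does not change the iterates, so we place the spectrum of $M_k^{-1}A_k$ in $[1,\kappa]$.

**Assumption 3.2.** *The gradient $\nabla\mathcal J$ is Lipschitz continuous for both $\|\cdot\|$ and $\|\cdot\|_\infty$, and it vanishes at some point $\hat x$.*

**Assumption 3.3.** *The criterion $\mathcal J$ is strongly convex, and $\mathcal J(x_k+u)\le\mathcal J(x_k)+u^{\rm t}\nabla\mathcal J(x_k)+u^{\rm t}B_ku/2$ for all $u$ and $k$.*

We write $e_k=x_k-\hat x$.

**Lemma 3.4.** *If $j\ge1$ and $\|Q\|_{\rm loc}\le C_0^j$ with $C_0\ge1$, then $\|Q\|_\infty\le Cj^{D/2}\|Q\|+e^{-j}$, where $C$ also depends on $C_0$.*

*Proof.* Split each row at the distance $R=j(1+\log C_0)/\omega$. The far entries have absolute sum at most $e^{-\omega R}C_0^j=e^{-j}$. Apply the Cauchy–Schwarz inequality to the near entries. □

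**Lemma 3.5.** *Let $A,M$ satisfy Assumption 3.1. If $\|r_{i-1}\|\ge\eta\|b\|$ with $\eta\in(0,1]$, then $i\le C\log(2/\eta)$ and*

$$\|u_i\|_\infty\le C\eta^{1-\Lambda}\log^{D/2}(2/\eta)\,\|b\|_\infty.\tag{3.1}$$

*Moreover, for every $i$,*

$$\|u_i\|_\infty\le C(\log N)^{D/2}\,\|b\|_\infty^{1/\Lambda}\,\|b\|^{1-1/\Lambda}.\tag{3.2}$$

*Proof.* The bound on $i$ follows from (2.2). Let $Q=q_i(M^{-1}A)M^{-1}$. Lemma 2.3 gives $\|Q\|\le C(1+\|P_i\|_{[1,\kappa]})\le C\eta^{1-\Lambda}$. The identity

$$q_i(t)=\sum_{j\le i}t_j^{-1}\prod_{l<j}(1-t/t_l)$$

gives $\|Q\|_{\rm loc}\le C^i$. Lemma 3.4 now yields (3.1).

For (3.2), take $\eta=(\|b\|_\infty/\|b\|)^{1/\Lambda}\in[N^{-1/2},1]$. Then

$$\eta^{1-\Lambda}\|b\|_\infty=\eta\|b\|=\|b\|_\infty^{1/\Lambda}\|b\|^{1-1/\Lambda}.$$

Let $j$ be the first index with $\|r_j\|<\eta\|b\|$. For $i\le j$, use (3.1). For $i>j$, use (3.1) for $u_j$, together with $\|u_i-u_j\|_A\le2\|A^{-1}b-u_j\|_A\le C\eta\|b\|$. □

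**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, for each $k$ there is a constant $C_k$ such that, for all truncation levels,*

$$\|e_k\|_\infty\le C_k(\log N)^{kD/2}\,N^{\gamma_k}\,\|e_0\|_\infty.$$

*Proof.* By (2.1), $\alpha_k=\theta\|d_k\|_{A_k}^2/\|d_k\|_{B_k}^2\le C$ and $\|d_k\|\le C\|e_k\|$. Hence $\|e_k\|\le C^k\sqrt N\|e_0\|_\infty$. By (3.2) and Assumption 3.2,

$$\|e_{k+1}\|_\infty\le C(\log N)^{D/2}\|e_k\|_\infty^{1/\Lambda}\|e_k\|^{1-1/\Lambda}.$$

The claim follows by induction, since $\gamma_0=0$ and $\gamma_{k+1}=\gamma_k/\Lambda+(1-1/\Lambda)/2$. □

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold, and let $I_k$ be given by (1.3) with $\eta\in(0,1]$. Then*

$$\sup_k\|e_k\|_\infty\le CN^{1/2-c/\log(2/\eta)}\|e_0\|_\infty.$$

*If also $\|e_0\|_\infty\le2$ and $\varepsilon\in(0,1]$, then (1.4) is first met at an index $k_*\le C\log(2/\varepsilon)$, and*

$$\|e_{k_*}\|_\infty\le2\exp\big(C\log(2/\eta)\log(2/\varepsilon)\big).$$

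*Proof.* As in [10], the majorization and (2.1) give

$$\mathcal J(x_k)-\mathcal J(x_{k+1})\ge\theta\Big(1-\frac\theta2\Big)\frac{\|d_k\|_{A_k}^4}{\|d_k\|_{B_k}^2}\ge c\|\nabla\mathcal J(x_k)\|^2.$$

Strong convexity then yields $\|e_k\|\le Ce^{-ck}\|e_0\|$. On the other hand, (3.1) gives $\|e_{k+1}\|_\infty\le(2/\eta)^C\|e_k\|_\infty$. Therefore

$$\|e_k\|_\infty\le\min\big\{(2/\eta)^{Ck},\ Ce^{-ck}\sqrt N\big\}\,\|e_0\|_\infty.$$

Bound the minimum by the weighted geometric mean in which $k$ cancels. The first term receives the weight $c/(c+C\log(2/\eta))$, which proves the first claim.

The Euclidean estimate gives $\|\nabla\mathcal J(x_k)\|/\sqrt N\le Ce^{-ck}$, which bounds $k_*$. The first term of the minimum then gives the last claim. □

### 3.2. Application to PLS criteria

Suppose that the rows of $H$ and $V$ have bounded entries and supports of bounded diameter. Suppose also that each pixel belongs to a bounded number of these supports.

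**Corollary 3.8.** *Let $H^{\rm t}H\succeq cI$, and let $\phi$ be even and convex, with $\phi'$ $L$-Lipschitz. Assume in addition that $a\in(0,1/L]$ is fixed when the GY matrix is used, that $\phi(\sqrt\cdot)$ is concave when the GR matrix is used, and that $\phi$ is $\mathcal C^2$ when the Hessian is used. If $M_k$ is as in Assumption 3.1, then Theorems 3.6 and 3.7 apply to (1.1).*

*Proof.* The matrices $A_k$ and $B_k$ have the form $2H^{\rm t}H+\lambda V^{\rm t}\Delta V$ with $\Delta$ diagonal, nonnegative and bounded. So does the matrix of difference quotients that maps $x-x'$ to $\nabla\mathcal J(x)-\nabla\mathcal J(x')$. Such matrices are local, with spectra in a fixed compact subset of $(0,\infty)$. The majorization follows from the descent lemma for GY, and from the tangent inequality for $\phi(\sqrt\cdot)$ for GR. □

The condition on $M_k^{-1}$ covers finite-stencil preconditioners with uniformly bounded spectra, because their inverses decay exponentially [3].

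## 4. Matching examples in image denoising

Take the periodic $n\times n$ grid with $n$ even and $N=n^2$. Let $H=I$, and let $V$ be the first-order difference matrix. Let $\phi$ be Huber's potential [8], with $\phi'(t)=\max(-\delta,\min(t,\delta))$, so that $L=1$. We use the GY scheme with $\theta=1$, $a\in(0,1]$ and no preconditioning.

After division by $2$, the normal matrix and the gradient are

$$A=I+\mu V^{\rm t}V,\qquad G(x)=x-y+a\mu V^{\rm t}\phi'(Vx),\qquad\mu=\lambda/(2a).$$

The condition number of $A$ is $\kappa=1+8\mu$. The checkerboard $\chi(p)=(-1)^{p_1+p_2}$ satisfies $A\chi=\kappa\chi$.

All our data satisfy $\|y\|_\infty\le1$. Clipping to $[-1,1]$ does not increase $\mathcal J$, so $\|\hat x\|_\infty\le1$. Constants in this section may depend on $\mu$, $a$ and $\delta$.

We first check that the untruncated scheme behaves well.

**Proposition 4.1.** *With exact inner solves, $\|e_k\|_\infty\le Ce^{-ck}\|e_0\|_\infty$, uniformly in $N$ and $y$.*

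*Proof.* We have $e_{k+1}=(I-A^{-1}\bar H_k)e_k$, where the matrix of difference quotients $\bar H_k$ is local and satisfies $I\preceq\bar H_k\preceq A$. Each factor thus has $A$-norm at most $1-1/\kappa$. The Neumann series about the diagonal of $A$ shows that $A^{-1}$ is local for small $\omega$. Apply Lemma 3.4 to the product of $k$ factors. □

Both examples have data $y=y^\circ+\frac12\mathbf 1_{p_0}$, where the background $y^\circ$ depends only on $p_1$, and $p_0$ is one defective pixel. Let $G^\circ$ be the gradient for the data $y^\circ$. Let $P^{(k)}$ and $q^{(k)}$ be the CG polynomials of the actual run. We drive a second sequence with the same polynomials:

$$x_{k+1}=x_k-q^{(k)}(A)G(x_k),\qquad z_{k+1}=z_k-q^{(k)}(A)G^\circ(z_k),$$

where $x_0-z_0$ is supported at $p_0$. Set

$$g_k=G^\circ(z_k),\qquad s_k=G(x_k)-g_k,\qquad S_k=\chi^{\rm t}s_k.$$

Then $s_k=x_k-z_k+f_k$, where

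$$f_k=-\tfrac12\mathbf 1_{p_0}+a\mu V^{\rm t}\big(\phi'(Vx_k)-\phi'(Vz_k)\big),\qquad\|f_k\|_\infty\le C.$$

By induction, $x_k-z_k$, $f_k$ and $s_k$ are supported within distance $R_k=1+I_0+\dots+I_{k-1}$ of $p_0$. Also $s_{k+1}=(I-q^{(k)}(A))s_k+f_{k+1}-f_k$. Therefore

$$S_{k+1}=\frac{\kappa-1+P^{(k)}(\kappa)}\kappa\,S_k+O(R_{k+1}^2),\tag{4.1}$$

$$\|s_{k+1}\|\le\big(2+\|P^{(k)}\|_{[1,\kappa]}\big)\|s_k\|+O(R_{k+1}),\tag{4.2}$$

$$\|x_k\|_\infty\ge cR_k^{-2}\max(|S_k|,\|s_k\|)-\|z_k\|_\infty-C.\tag{4.3}$$

We also use the following consequence of the discrete Chebyshev expansion. If $\deg Q<m$, then

$$\|Q\|_E\le2m\max|Q|,\tag{4.4}$$

where the maximum is over the $m$ Chebyshev nodes of $E$. These nodes lie at distance at least $c/m^2$ from each other and from the endpoints of $E$.

### 4.1. Arbitrary truncation levels

**Theorem 4.2.** *Fix $\kappa>2$, $a\in(0,1)$, $\delta>0$ and an integer $K\ge1$. For all large even $n$, there are data with $\|y\|_\infty\le1$ and levels $I_0,\dots,I_{K-1}=O(\log N)$ such that the run from $x_0=0$ satisfies*

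$$\|x_k\|_\infty=N^{\gamma_k+o(1)},\qquad1\le k\le K.$$

*Proof.* The upper bound is Theorem 3.6. For the lower bound, take $\beta=\beta_*$ and $m=\lceil\log^2N\rceil$.

The images $\cos(2\pi lp_1/n)$ are eigenvectors of $A$. Their eigenvalues fill $[1,1+4\mu]$ with gaps $O(1/n)$, and this interval contains $E$ by (2.4). Choose $m$ of them, $\psi_1,\dots,\psi_m$, whose eigenvalues $t_j$ lie within $O(1/n)$ of the Chebyshev nodes of $E$. By (4.4) and Markov's inequality, $\|Q\|_E\le4m\max_j|Q(t_j)|$ for $\deg Q<m$ and large $n$.

Set $y^\circ=v\sum_j\psi_j$ with $v=\min(1,\delta)/(4m)$, and $z_0=0$. We prove by induction that, for $k\le K$:

(a) $\|Vz_k\|_\infty\le\delta$, $\|z_k\|_\infty\le1$, and $g_k=\sum_jv_{jk}\psi_j$ with $N^{-o(1)}\le|v_{jk}|\le v$ uniformly in $j$;

(b) $R_k=O(\log N)$, and both $\|s_k\|$ and $|S_k|$ equal $N^{\gamma_k+o(1)}$.

For $k=0$ this holds, since $g_0=-y^\circ$ and $s_0=-\frac12\mathbf 1_{p_0}$.

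Assume (a) and (b) at some $k<K$. Then $\|g_k\|=N^{1/2+o(1)}$. Conditions (i) and (ii) of Lemma 2.4 hold for $g_k$ and all $i<m$, with

$$\zeta=m^{-3}\min_j|v_{jk}|\big/\max_j|v_{jk}|=N^{-o(1)}.$$

Let $I_k$ be the largest $i$ that satisfies condition (iii) for $s_k$. Then $e^{\tau I_k}=N^{1/2-\gamma_k+o(1)}$, so $1\le I_k=O(\log N)<m$.

Since $\tau=\Lambda\sigma$, (2.8) shows that both $|P^{(k)}(\kappa)|$ and $\|P^{(k)}\|_{[1,\kappa]}$ equal

$$N^{(1-1/\Lambda)(1/2-\gamma_k)+o(1)}=N^{\gamma_{k+1}-\gamma_k+o(1)}.$$

Now (4.1), (4.2) and $|S_{k+1}|\le CR_{k+1}\|s_{k+1}\|$ give (b) at $k+1$.

The affine map $z\mapsto(I+a\mu V^{\rm t}V)z-y^\circ$ coincides with $G^\circ$ where $\|Vz\|_\infty\le\delta$. At $z_{k+1}$, its coefficient on $\psi_j$ is

$$v_{j,k+1}=v_{jk}\,\frac{(1-a)(t_j-1)+\big(1+a(t_j-1)\big)P^{(k)}(t_j)}{t_j}.$$

By (2.7), $\|P^{(k)}\|_E$ is at most a fixed negative power of $N$, whereas $t_j-1\ge c/m^2$. The fraction therefore lies in $[N^{-o(1)},1]$.

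The coefficient of $z_{k+1}$ on $\psi_j$ is $(v+v_{j,k+1})/(1+a(t_j-1))$, which has modulus at most $2v$. Hence $\|z_{k+1}\|_\infty\le2mv\le1$ and $\|Vz_{k+1}\|_\infty\le4mv\le\delta$. This proves (a) at $k+1$.

The theorem follows from (a), (b) and (4.3). □

The first step of this example is plain CG applied to $(I+\mu V^{\rm t}V)u=y$. For the hyperbolic potential used in [10], the GR matrix, the Hessian and the GY matrix with $a=1/\phi''(0)$ coincide at $x_0=0$, and give a system of the same form. The exponent $\gamma_1$ is thus attained by all three schemes with that potential too.

### 4.2. Fixed tolerances

We now take $a=1/L=1$ and $x_0=y$, and let (1.3) choose the truncation levels.

**Theorem 4.3.** *Fix $\kappa>3$ and $0<\delta\le1/(2+2\mu)$. There are $\eta_0,c,C>0$ with the following property. For $0<\eta\le\eta_0$, let $m=2\lceil\log^2\eta\rceil$, and let $n$ be a multiple of $2m$. Let $y^\circ$ consist of stripes of width $m$, with values $\frac12$ and $-\frac12$ in turn. Let $p_0$ and its four neighbors lie in one stripe. Then*

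(a) *for $N\ge N_0(\eta)$,*
$$\sup_k\|x_k\|_\infty\ge N^{1/2-C/\log(1/\eta)};$$

(b) *for $0<\varepsilon\le\eta$ and $N\ge N_0(\eta,\varepsilon)$, the image returned by (1.4) satisfies*
$$\|x_{k_*}\|_\infty\ge\exp\big(c\log(1/\eta)\log(1/\varepsilon)\big).$$

*Proof.* Throughout, $\eta_0$ is taken small enough. By Lemma 3.5, $I_k<m/2$, so $R_k\le1+km$. Take $z_0=y^\circ$ and $\beta=1+4\mu$. Since $\mu>1/4$,

$$\cosh\tau=3>1+\frac1{2\mu}=\cosh\sigma .$$

*Step 1: the background.* Let $y^\circ=\frac12$ for $1\le p_1\le m$. Let $\mathcal S$ be the space of images that depend only on $p_1$ and satisfy

$$z(p_1+m)=-z(p_1),\qquad z(m+1-p_1)=z(p_1).$$

It is spanned by the eigenvectors $\psi_j=\sin(\pi j(p_1-\frac12)/m)$, for odd $j<m$. Their eigenvalues $1+2\mu(1-\cos(\pi j/m))$ are the $m/2$ Chebyshev nodes of $E$.

The image $\xi=V^{\rm t}Vy^\circ\in\mathcal S$ equals $1$ at $p_1=1$ and $p_1=m$, and $0$ in between. Thus $\|\xi\|^2=2N/m$ and $\xi=\frac4m\sum_j\sin(\frac{\pi j}{2m})\psi_j$. Each eigencomponent has norm at least $2m^{-3/2}\|\xi\|$. By (4.4),

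$$\|Q(A)\xi\|\ge2m^{-5/2}\|Q\|_E\|\xi\|\qquad(\deg Q<m/2).\tag{4.5}$$

Call $z\in\mathcal S$ *admissible* if the jump $2z(1)$ between stripes is at least $\delta$, and all differences inside a stripe have modulus at most $\delta$. For admissible $z$,

$$G^\circ(z)=Az-y^\circ+\mu(\delta-2z(1))\,\xi.\tag{4.6}$$

In particular, $g_0=\mu\delta\xi$.

Let $U=A^{-1}\xi$ and $\varrho=2\mu U(1)$. On $1\le p_1\le m$, the image $U$ is a positive multiple of $\cosh(\sigma(p_1-\frac{m+1}2))$. Its largest difference inside a stripe is therefore $U(1)-U(2)>0$. The equation at $p_1=1$ reads

$$\mu\big(U(1)-U(2)\big)=1-\varrho-U(1).$$

Hence $\frac1{1+3\mu}\le U(1)\le\frac1{1+2\mu}$, and $\frac27<\varrho\le\frac{2\mu}{1+2\mu}$.

For $0\le t\le\mu\delta/(1-\varrho)$, the image $y^\circ-tU$ has a jump of at least $1-2\mu\delta\ge2\delta$. Its other differences are at most $\delta(1-U(1))$. It is thus admissible, with a margin independent of $m$.

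*Step 2: the background while the defect is small.* Put $\zeta=m^{-3}$ and $\eta'=4\eta\sqrt m$. Let $K\le\infty$ be the first index such that

$$\|s_K\|>\zeta^2e^{-\tau m}\|g_K\|/(2\kappa).$$

We claim that, for $k\le K$, the image $z_k$ is admissible and

$$g_k=v_k\xi+\tilde g_k,\qquad\tilde g_k\in\mathcal S,\qquad\|\tilde g_k\|_\infty\le8\eta'v_k,\tag{4.7}$$

where $v_0=\mu\delta$ and $v_k/v_{k-1}=\varrho+O(\eta')\in[\frac14,1-c]$ for $k\ge1$. The $O$ constants do not depend on $k$, $m$ or $N$.

The claim holds at $k=0$. Assume it up to some $k<K$. We have $\|\tilde g_k\|\le C\eta m\,v_k\|\xi\|$, and $\eta m$ is negligible compared with $m^{-5/2}$. By (4.5), Lemma 2.4 therefore applies to $g_k+s_k$, with $i=I_k$.

Set $r^\circ=P^{(k)}(A)g_k$. By (2.7) and (1.3),

$$\zeta e^{-\sigma I_k}\|g_k\|\le\|r^\circ\|\le4\eta\|g_k\|.\tag{4.8}$$

On $\mathcal S$ we have $\|z\|/\sqrt N\le\|z\|_\infty\le\sqrt m\,\|z\|/\sqrt N$. Hence $\|r^\circ\|_\infty\le\eta'\|g_k\|_\infty\le2\eta'v_k$. Since $\|A^{-1}\|_\infty\le1$,

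$$z_k-z_{k+1}=A^{-1}(g_k-r^\circ)=v_kU+O(\eta'v_k)$$

in maximum norm. Summing over the steps so far gives $z_{k+1}=y^\circ-tU+O(\eta')$, with $0\le t\le\mu\delta/(1-\varrho)$. By Step 1, $z_{k+1}$ is admissible.

Now (4.6) gives

$$g_{k+1}=r^\circ+2\mu\big(z_k(1)-z_{k+1}(1)\big)\xi=r^\circ+\big(\varrho+O(\eta')\big)v_k\,\xi.$$

This proves the claim at $k+1$, with $\tilde g_{k+1}=r^\circ$, because $2\eta'v_k\le8\eta'v_{k+1}$. In particular, for $k\le K$,

$$\|z_k\|_\infty\le C,\qquad c\,4^{-k}\sqrt{N/m}\le\|g_k\|\le C\sqrt N.\tag{4.9}$$

*Step 3: growth of the defect.* For $k<K$, (4.8) gives $e^{\sigma I_k}\ge\zeta/(4\eta)$. By (2.8),

$$|P^{(k)}(\kappa)|\ge c\,\zeta^{h-1}\big(\zeta/(4\eta)\big)^{\tau/\sigma-1}.$$

Here $\tau>\sigma$, and $1/\zeta$ is polylogarithmic in $1/\eta$. The multiplier in (4.1) therefore has modulus at least $2\Gamma$, where $\Gamma=\eta^{-c_1}$ for a constant $c_1>0$.

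Since $\delta\le\frac12$, we have $s_0=\mu\delta V^{\rm t}V\mathbf 1_{p_0}$ and $|S_0|=8\mu\delta$. For small $\eta$, the remainder $O((1+(k+1)m)^2)$ in (4.1) is at most $8\mu\delta\,\Gamma^{k+1}$ for every $k\ge0$. Induction gives

$$|S_k|\ge8\mu\delta\,\Gamma^k,\qquad k\le K.\tag{4.10}$$

*Step 4: conclusion.* Fix $\eta$. For $k<K$ we have $|S_k|\le CR_k\|s_k\|\le CR_k\sqrt N$. By (4.10), $K$ is finite and $K=O(\log N)$.

The definition of $K$, together with (4.3), (4.9) and (4.10), gives

$$\|x_K\|_\infty+C\ge\frac{c_\eta}{\log^2N}\max\big(\Gamma^K,\,4^{-K}\sqrt N\big)\ge\frac{c_\eta}{\log^2N}\,N^{\frac12\cdot\frac{\log\Gamma}{\log\Gamma+\log4}},$$

where $c_\eta>0$ does not depend on $N$. This proves (a).

For fixed $k$ and $\eta$, (4.2) and $\|P^{(k)}\|_{[1,\kappa]}\le\kappa^m$ bound $\|s_k\|$ independently of $N$. By (4.9), it follows that $K\to\infty$ as $N\to\infty$. Theorem 3.7 bounds $k_*$ independently of $N$, so $k_*<K$ for large $N$. Then

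$$\varepsilon>\frac{2\|g_{k_*}+s_{k_*}\|}{\sqrt N}\ge\frac{\|g_{k_*}\|}{\sqrt N}\ge c\,4^{-k_*}m^{-1/2}\ge4^{-k_*}\varepsilon^{1/2}.$$

Hence $k_*\ge\frac13\log(1/\varepsilon)$. By (4.3) and (4.10),

$$\|x_{k_*}\|_\infty\ge c\,\Gamma^{k_*}(1+k_*m)^{-2}-C\ge\Gamma^{k_*/2},$$

which proves (b). □

The condition $\kappa>3$ is mild: the unpreconditioned GY matrix of the denoising experiment in [10] has $\kappa\approx4.1$. Our lower bounds are asymptotic, however, and make no numerical prediction for that experiment. Beyond the first outer iteration, they are proved only for the GY scheme with Huber's potential. Theorem 4.3 leaves open the range $2<\kappa\le3$, and its constants are not matched to those of Theorem 3.7.

Severe truncation was preferred in [10] to the nearly exact inner solves of [13] because it is faster. The present results add that nearly exact solves do not inherit the pixelwise stability of exact ones. For $\kappa>3$, the worst-case overshoot exponent tends to $1/2$, its largest possible value, as $\eta\to0$.
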